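\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\ff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\zero}{\bm{0}}
\newcommand{\one}{\bm{1}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\tm}{\tau_{\max}}
\newcommand{\dm}{d_{\max}}

\begin{document}

\title{A Short Proof of the Exponential Stability Criterion for Homogeneous
Cooperative Systems of Degree One With Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
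Let $\ff$ be cooperative and $\bg$ order-preserving, both homogeneous of degree
one and continuously differentiable away from the origin. Feyzmahdavian,
Charalambous, and Johansson proved that
$\dot{\bx}(t)=\ff(\bx(t))+\bg(\bx(t-\tau(t)))$ is exponentially stable on the
nonnegative orthant for all bounded continuous delays if and only if
$\ff(\bv)+\bg(\bv)<\zero$ for some $\bv>\zero$, and they bounded the decay rate
in terms of $\bv$. We prove the whole theorem by checking the sign of a
derivative at two extrema of an exponentially weighted solution. A maximum gives
the decay bound. A componentwise minimum gives the vector $\bv$, with no use of
a fixed point theorem, a converse Lyapunov theorem, or monotonicity of the flow.
The same minimum shows that the rate bound, optimized over $\bv$, equals the
worst-case decay exponent. We also treat the discrete-time criterion for
continuous order-preserving maps that are homogeneous of degree one.
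\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamical system is positive if the nonnegative orthant is invariant under its
dynamics~\cite{Farina}. Stability of such systems is unusually robust to time
delays. In the linear case, it is decided by the delay-free system, both for
constant delays~\cite{Haddad} and for bounded time-varying ones~\cite{Liu}.

Mason and Verwoerd~\cite{MV} carried this property over to homogeneous
cooperative systems with constant delays. Feyzmahdavian, Charalambous, and
Johansson~\cite[Theorem~1]{FCJ} then treated bounded time-varying delays. For a
cooperative field $\ff$ and an order-preserving delayed field $\bg$, both
homogeneous of degree one, they showed that exponential stability on the orthant
is equivalent to the existence of $\bv>\zero$ with $\ff(\bv)+\bg(\bv)<\zero$.
They also showed that each such $\bv$ certifies an explicit decay rate.
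Extensions to other degrees and to unbounded delays appear in~\cite{FCJ2,FBJ}.

The deeper half of this theorem is the existence of $\bv$, which~\cite{FCJ}
imports from~\cite[Theorem~3.1]{MV}. The shortest argument for it that we know
of in the literature has two stages. Monotonicity of the flow rules out a
nonzero $\bw\geq\zero$ with $\ff(\bw)+\bg(\bw)\geq\zero$. The
Knaster--Kuratowski--Mazurkiewicz (KKM) lemma, an equivalent of Brouwer's fixed
point theorem, then produces $\bv$; see~\cite[Lemma~III.1 and
Corollary~III.3]{BM} and the earlier papers~\cite{BMV,RKW}. Another route goes
through a converse theorem for max-separable Lyapunov
functions~\cite[Theorem~1 and Corollary~1]{FBJ}. One can also shift $\ff+\bg$ by
a multiple of the identity and use nonlinear Perron--Frobenius theory, as
summarized in~\cite[Section~2]{ZZ}. The spectral radius of the shifted map must
then be related to the flow, for instance through an eigenvector.

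This paper replaces these tools by a formula. If $\bx(t)$ is the delay-free
solution starting at $(1,\ldots,1)$ and it tends to zero, then
\begin{align}
v_i=\min_{0\leq t\leq T}e^{\eta t}x_i(t),\qquad i=1,\ldots,n,\label{eq:formula}
\end{align}
is a suitable vector, provided that $T$ is chosen large and then $\eta>0$ small.
Checking this takes one displayed inequality. Our contributions are as follows.
\begin{itemize}
\item[\textbf{1)}] We prove both directions of~\cite[Theorem~1]{FCJ}, with its
rate estimate and under its hypotheses. Apart from existence and uniqueness of
solutions, only elementary calculus is used.
\item[\textbf{2)}] Under the same hypotheses, we show that for a stable system
the supremum of the certified rates is the worst-case decay exponent over all
continuous delays with a given bound.
\item[\textbf{3)}] We give a self-contained proof of the discrete-time
criterion~\cite[Theorem~4]{FCJ}, for continuous order-preserving maps that are
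homogeneous of degree one.
\end{itemize}

The ideas have clear precedents. Formula~\eqref{eq:formula} is a continuous-time
version of a construction of Gaubert and Gunawardena~\cite[Lemma~2]{GG}, who
obtain a super-eigenvector of a monotone homogeneous map as the minimum of
finitely many rescaled iterates. For flows, a closely related device underlies
the max-separable Lyapunov functions of~\cite{RRD,DIRR}, which are built from one
dominating trajectory. Our proof of the decay estimate is an argument of Halanay
type~\cite{Halanay}. It rests on the same inequality as the proof in~\cite{FCJ},
and taking a maximum in place of a first crossing time merely removes a case
distinction. The main simplification is in the other direction:
differentiating at the minimizers in~\eqref{eq:formula} gives the strict
inequality for the vector field directly.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:ct}
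and~\ref{sec:dt} state the continuous- and discrete-time results,
Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl}
concludes. The proofs are in the appendix, that of the main theorem being
Appendix~\ref{app:main}.

\section{Notation and Preliminaries}\label{sec:prelim}

Inequalities between vectors, strict or not, are meant in every component, and
$\R^n_+=\{\bx:\bx\geq\zero\}$. We write $\one$ for the vector of ones, $\be_i$
for the $i$th unit vector, and $\bx^+$ for the vector with components
$\max\{x_i,0\}$. For $\bv>\zero$, let
\begin{align*}
\|\bx\|_\infty^{\bv}=\max_{1\leq i\leq n}\frac{|x_i|}{v_i}.
\end{align*}
Three properties of a map $\ff:\R^n\to\R^n$ will be used.

\begin{definition}
The map $\ff$ is \emph{homogeneous of degree one} if
$\ff(\lambda\bx)=\lambda\ff(\bx)$ for all $\bx$ and all $\lambda>0$. In
particular, $\ff(\zero)=\zero$.
\end{definition}

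\begin{definition}
The map $\ff$ is \emph{order-preserving} on $\R^n_+$ if $\zero\leq\bx\leq\by$
implies $\ff(\bx)\leq\ff(\by)$.
\end{definition}

\begin{definition}
A continuous map $\ff$ of class $C^1$ on $\R^n\setminus\{\zero\}$ is
\emph{cooperative} if $\partial f_i/\partial x_j\geq0$ on
$\R^n_+\setminus\{\zero\}$ whenever $i\neq j$.
\end{definition}

A cooperative map satisfies the Kamke condition
\begin{align}
\zero\leq\bx\leq\by,\quad x_i=y_i
\qquad\Longrightarrow\qquad f_i(\bx)\leq f_i(\by).\label{eq:kamke}
\end{align}
This is the mean value theorem for $f_i$ on the segment from $\bx$ to $\by$,
whose interior lies in $\R^n_+\setminus\{\zero\}$ if $\bx\neq\by$.

\section{Continuous-Time Case}\label{sec:ct}

We study the system
\begin{align}
\mathcal{G}:\ \left\{
\begin{array}{ll}
\dot{\bx}(t)=\ff\bigl(\bx(t)\bigr)+\bg\bigl(\bx(t-\tau(t))\bigr), & t\geq0,\\
\bx(t)=\bphi(t), & t\in[-\tm,0],
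\end{array}\right.\label{eq:G}
\end{align}
where $0\leq\tm<\infty$, and where the delay $\tau:[0,\infty)\to[0,\tm]$ and the
initial function $\bphi:[-\tm,0]\to\R^n_+$ are continuous. The hypotheses on the
vector fields are those of~\cite{FCJ}.

\begin{assump}\label{as:ct}
The maps $\ff,\bg:\R^n\to\R^n$ satisfy the following.
\begin{enumerate}
\item[a)] Both are continuous, of class $C^1$ on $\R^n\setminus\{\zero\}$, and
homogeneous of degree one.
\item[b)] The map $\ff$ is cooperative, and $\bg$ is order-preserving on
$\R^n_+$.
\end{enumerate}
\end{assump}

We use the standard existence and uniqueness theorem~\cite{Driver}: for any two
globally Lipschitz vector fields, problem~\eqref{eq:G} has exactly one solution
on $[-\tm,\infty)$, and this solution is $C^1$ on $[0,\infty)$. The theorem
applies here because the Jacobians of $\ff$ and $\bg$ are continuous on the unit
sphere and constant along rays, and hence bounded.

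Positivity of $\mathcal{G}$ is classical~\cite[Chapter~5]{Smith}, and~\cite{FCJ}
takes it as part of the setting. For completeness, we prove it in the form that
we need.

\begin{proposition}\label{prop:pos}
Under Assumption~\ref{as:ct}, $\bx(t)\geq\zero$ for all $t\geq0$. If
$\bphi(0)>\zero$, then $\bx(t)>\zero$ for all $t\geq0$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:pos}.
\end{IEEEproof}

For a given delay, the positive system $\mathcal{G}$ is \emph{globally
exponentially stable} if there are $C,\eta>0$ such that
$\|\bx(t)\|\leq Ce^{-\eta t}\max_s\|\bphi(s)\|$ for all $t\geq0$ and all
nonnegative $\bphi$. The choice of norm is immaterial. Nonnegative initial
functions are also the setting of the proof in~\cite{FCJ}, and
Section~\ref{ex:sign} shows that the theorem fails for signed ones.

\begin{theorem}[{\cite[Theorem~1]{FCJ}}]\label{thm:main}
Under Assumption~\ref{as:ct}, conditions (a) and (b) are equivalent.
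\begin{itemize}
\item[(a)] Some vector $\bv>\zero$ satisfies
\begin{align}
\ff(\bv)+\bg(\bv)<\zero.\label{eq:cert}
\end{align}
\item[(b)] For every bounded continuous delay, the positive system $\mathcal{G}$
is globally exponentially stable.
\end{itemize}
Moreover, let $\bv$ be any vector as in (a), and let $\eta_i=\eta_i(\bv)$ be the
unique positive root of
\begin{align}
\frac{f_i(\bv)}{v_i}+\frac{g_i(\bv)}{v_i}\,e^{\eta_i\tm}+\eta_i=0,
\qquad i=1,\ldots,n.\label{eq:rate}
\end{align}
Then, for $0<\eta\leq\min_i\eta_i$, every solution with nonnegative initial
function obeys
\begin{align}
\|\bx(t)\|_\infty^{\bv}\leq\|\bphi\|\,e^{-\eta t},\qquad t\geq0,\label{eq:bound}
\end{align}
where $\|\bphi\|=\max_{-\tm\leq s\leq0}\|\bphi(s)\|_\infty^{\bv}$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}\label{rem:root}
Since $\bg(\bv)\geq\bg(\zero)=\zero$, the left side of~\eqref{eq:rate} is
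continuous, strictly increasing, and unbounded above as a function of $\eta_i$.
It is negative at $0$ by~\eqref{eq:cert}. So the positive root exists and is
unique, and the left side is negative below the root and positive above it.
\end{remark}

\begin{remark}
The proof of (b)$\Rightarrow$(a) uses very little of (b). It suffices that the
delay-free solution starting at $\one$ satisfies $\bx(T)<\one$ at a single time
$T>0$. For every $\eta>0$ with $e^{\eta T}\bx(T)<\one$,
formula~\eqref{eq:formula} then gives $\bv>\zero$ with
$\ff(\bv)+\bg(\bv)\leq-\eta\bv$.
\end{remark}

For linear systems, the bound $\min_i\eta_i(\bv)$ is optimized over $\bv$
in~\cite{FCJ} by convex programming. Taking the minimum along a delayed solution
shows that the optimal value is the true worst-case exponent, in the nonlinear
case too. This supplement is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
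Suppose that Assumption~\ref{as:ct} and condition (a) of Theorem~\ref{thm:main}
hold. Fix $\tm$, and let
\begin{align*}
\eta^\star=\sup\Bigl\{\min_i\eta_i(\bv):\ \bv>\zero,\
\ff(\bv)+\bg(\bv)<\zero\Bigr\}.
\end{align*}
Then $\eta^\star$ is the supremum of the numbers $\alpha>0$ such that
$\bx(t)=O(e^{-\alpha t})$ for every nonnegative initial function and every
continuous delay with values in $[0,\tm]$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\section{Discrete-Time Case}\label{sec:dt}

The corresponding difference equation is
\begin{align*}
\Sigma:\ \left\{
\begin{array}{ll}
\bx(k+1)=\ff\bigl(\bx(k)\bigr)+\bg\bigl(\bx(k-d(k))\bigr), & k=0,1,2,\ldots,\\
\bx(k)=\bphi(k)\in\R^n_+, & k=-\dm,\ldots,0,
\end{array}\right.
\end{align*}
with integer delays $0\leq d(k)\leq\dm$.

\begin{assump}\label{as:dt}
Each of the maps $\ff,\bg:\R^n\to\R^n$ is continuous and homogeneous of degree
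one, and preserves order on $\R^n_+$.
\end{assump}

Both maps then send $\R^n_+$ into itself, so $\Sigma$ is positive. Global
exponential stability is defined as before, with $k$ in place of $t$.

\begin{theorem}[{\cite[Theorem~4]{FCJ}}]\label{thm:dt}
Under Assumption~\ref{as:dt}, conditions (a) and (b) are equivalent.
\begin{itemize}
\item[(a)] Some vector $\bv>\zero$ satisfies $\ff(\bv)+\bg(\bv)<\bv$.
\item[(b)] For every bounded delay, the positive system $\Sigma$ is globally
exponentially stable.
\end{itemize}
Moreover, let $\bv$ be any vector as in (a). Put $\gamma_i=0$ if
$f_i(\bv)=g_i(\bv)=0$, and otherwise let $\gamma_i\in(0,1)$ be the unique
positive root of
\begin{align}
\frac{f_i(\bv)}{v_i}+\frac{g_i(\bv)}{v_i}\,\gamma_i^{-\dm}=\gamma_i.
\label{eq:drate}
\end{align}
With $\gamma=\max_i\gamma_i$, $\|\bphi\|=\max_s\|\bphi(s)\|_\infty^{\bv}$, and
the convention $0^0=1$, every solution with nonnegative initial data obeys
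$\|\bx(k)\|_\infty^{\bv}\leq\|\bphi\|\gamma^k$ for $k\geq0$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:dt}.
\end{IEEEproof}

Here the estimate is proved by the same induction as in~\cite{FCJ}. For the
existence of $\bv$, which~\cite{FCJ} draws from~\cite{DRW}, we use the argument
of~\cite[Lemma~2]{GG} after a perturbation that keeps the orbit strictly
positive.

\section{Illustrative Examples}\label{sec:ex}

\subsection{Computing the Vector From a Trajectory}

Let $\ff(\bx)=-2\bx$ and $\bg(\bx)=(0,3x_1)$ on $\R^2$. The vector $\one$
violates~\eqref{eq:cert}, since $\ff(\one)+\bg(\one)=(-2,1)$. The delay-free
solution starting at $\one$ is $\bx(t)=e^{-2t}(1,1+3t)$. As $7<e^2$, we may take
$T=2$ and $\eta=1$ in~\eqref{eq:formula}. This gives
\begin{align*}
\bv=e^{-2}(1,7),\qquad \ff(\bv)+\bg(\bv)=e^{-2}(-2,-11)\leq-\bv.
\end{align*}
Up to scaling, the solutions of~\eqref{eq:cert} are the vectors $(1,r)$ with
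$r>3/2$. For these, $\eta_1=2$ and $\eta_2+(3/r)e^{\eta_2\tm}=2$. Letting
$r\to\infty$ shows that $\eta^\star=2$ for every $\tm$. The solution above is
not $O(e^{-2t})$, so the suprema in Theorem~\ref{thm:sharp} need not be
attained.

\subsection{The Sign of the Initial Function}\label{ex:sign}

For $n=1$, the maps $f(x)=-|x|$ and $g(x)=0$ satisfy Assumption~\ref{as:ct},
and~\eqref{eq:cert} holds with $v=1$. The solution starting at $-1$ is
$x(t)=-e^t$. Thus stability in Theorem~\ref{thm:main} has to be understood on
the nonnegative orthant.

\section{Conclusions}\label{sec:concl}

For homogeneous cooperative systems of degree one with bounded continuous delays
and nonnegative initial data, both halves of the criterion in~\cite{FCJ} follow
from the equation for $e^{\eta t}\bx(t)$. Evaluated at a maximum, it turns a
vector $\bv$ into a decay estimate. Evaluated at the componentwise minima, it
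turns a decaying, strictly positive solution into a vector $\bv$. The second
step loses nothing in the exponent when the delay is constant and maximal, which
is why the optimized bound is exact.

\appendices

\section{Proof of Proposition~\ref{prop:pos}}\label{app:pos}

Let $\bu$ solve~\eqref{eq:G} with the globally Lipschitz fields
$\bx\mapsto\ff(\bx^+)$ and $\bx\mapsto\bg(\bx^+)$. Whenever $u_i(t)\leq0$,
condition~\eqref{eq:kamke} and the monotonicity of $\bg$ give
$\dot u_i(t)\geq f_i(\zero)+g_i(\zero)=0$. So $u_i$ cannot become negative.
Hence $\bu$ solves the original problem, and $\bx=\bu\geq\zero$.
By~\eqref{eq:kamke} again, $\dot x_i\geq f_i(x_i\be_i)=f_i(\be_i)x_i$, so
$x_i(t)\geq\varphi_i(0)e^{f_i(\be_i)t}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\eta>0$ and $t\geq-\tm$, put $\by(t)=e^{\eta t}\bx(t)\geq\zero$. By
homogeneity,
\begin{align}
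\dot{\by}(t)=\eta\by(t)+\ff\bigl(\by(t)\bigr)
+e^{\eta\tau(t)}\bg\bigl(\by(t-\tau(t))\bigr),\qquad t\geq0.\label{eq:y}
\end{align}

(a)$\Rightarrow$(b): Let $0<\eta<\min_i\eta_i$ and $T>0$. Let $M$ be the maximum
of $y_i(t)/v_i$ over all $i$ and all $t\in[-\tm,T]$, and fix a pair $(i,t)$
attaining it. Suppose that $M>\|\bphi\|$. Then $t>0$, and comparison with
earlier times gives $\dot y_i(t)\geq0$. We have $\by\leq M\bv$ on $[-\tm,T]$ and
$y_i(t)=Mv_i$. Thus~\eqref{eq:y}, \eqref{eq:kamke}, the monotonicity of $\bg$,
and homogeneity yield
\begin{align*}
0\leq\dot y_i(t)\leq M\bigl(\eta v_i+f_i(\bv)+e^{\eta\tm}g_i(\bv)\bigr).
\end{align*}
The right side is negative by Remark~\ref{rem:root}, a contradiction. So
$M\leq\|\bphi\|$ for every $T$, which is~\eqref{eq:bound}. The case
$\eta=\min_i\eta_i$ follows by continuity in $\eta$.

(b)$\Rightarrow$(a): Take $\tau\equiv0$ and $\bphi\equiv\one$. Choose $T>0$ with
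$\bx(T)<\one$, and then $\eta>0$ so small that $\by(T)<\one=\by(0)$. Define
$v_i=\min_{0\leq t\leq T}y_i(t)$, which is positive by
Proposition~\ref{prop:pos}. Since $y_i(T)<y_i(0)$, this minimum is attained at
some $t_i>0$, and comparison with earlier times gives $\dot y_i(t_i)\leq0$. We
have $\by(t_i)\geq\bv$ and $y_i(t_i)=v_i$. Thus~\eqref{eq:y}, \eqref{eq:kamke},
and the monotonicity of $\bg$ yield
\begin{align*}
0\geq\dot y_i(t_i)\geq\eta v_i+f_i(\bv)+g_i(\bv).
\end{align*}
This holds for every $i$, so
$\ff(\bv)+\bg(\bv)\leq-\eta\bv<\zero$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

By Theorem~\ref{thm:main}, every $\alpha\in(0,\eta^\star)$ has the stated
property. Conversely, suppose that $\alpha$ has it, and let $0<\eta<\alpha$.
Take $\tau\equiv\tm$ and $\bphi\equiv\one$. Then
$\by(t)=e^{\eta t}\bx(t)\to\zero$, so $\by(T)<e^{-\eta\tm}\one$ for some $T>0$.
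Define $v_i=\min_{-\tm\leq t\leq T}y_i(t)$, which is positive by
Proposition~\ref{prop:pos}. As $y_i\geq e^{-\eta\tm}$ on $[-\tm,0]$, the minimum
is attained at some $t_i>0$. Both $\by(t_i)$ and $\by(t_i-\tm)$ dominate $\bv$,
and $y_i(t_i)=v_i$, so~\eqref{eq:y} gives
\begin{align*}
0\geq\dot y_i(t_i)\geq\eta v_i+f_i(\bv)+e^{\eta\tm}g_i(\bv),
\qquad i=1,\ldots,n.
\end{align*}
Since $\bg(\bv)\geq\zero$, the vector $\bv$ satisfies~\eqref{eq:cert}, and
Remark~\ref{rem:root} shows that $\eta\leq\min_i\eta_i(\bv)\leq\eta^\star$.
Letting $\eta\uparrow\alpha$ gives $\alpha\leq\eta^\star$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:dt}}\label{app:dt}

(a)$\Rightarrow$(b): The left side of~\eqref{eq:drate} minus the right side is
continuous and strictly decreasing in $\gamma_i>0$. It is negative at $1$, and
it is positive near $0$ unless $f_i(\bv)=g_i(\bv)=0$. So each $\gamma_i$ is well
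defined, and every $\rho\in(\gamma,1)$ satisfies
$\ff(\bv)+\rho^{-\dm}\bg(\bv)\leq\rho\bv$. The inequality
$\bx(k)\leq\|\bphi\|\rho^k\bv$ holds for $-\dm\leq k\leq0$. If it holds up to
some $k\geq0$, then
\begin{align*}
\bx(k+1)\leq\|\bphi\|\rho^k\bigl(\ff(\bv)+\rho^{-\dm}\bg(\bv)\bigr)
\leq\|\bphi\|\rho^{k+1}\bv.
\end{align*}
It therefore holds for all $k$, and letting $\rho\downarrow\gamma$ gives the
stated estimate.

(b)$\Rightarrow$(a): For $\varepsilon\geq0$, the map
$\bh_\varepsilon(\bx)=\ff(\bx)+\bg(\bx)+\varepsilon\bx$ is order-preserving on
$\R^n_+$. Stability for $d\equiv0$ gives an $N\geq1$ for which the $N$th iterate
satisfies $\bh_0^N(\one)<\one$. By continuity, $\bh_\varepsilon^N(\one)<\one$ for
some $\varepsilon>0$. Put
$\by(k)=\bh_\varepsilon^k(\one)\geq\varepsilon^k\one$ and
$v_i=\min_{0\leq k\leq N}y_i(k)>0$. Since $y_i(N)<y_i(0)$, the minimum is
attained at some $k_i\geq1$. From $\by(k_i-1)\geq\bv$ we obtain
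\begin{align*}
v_i=y_i(k_i)\geq f_i(\bv)+g_i(\bv)+\varepsilon v_i,\qquad i=1,\ldots,n.
\end{align*}
Hence $\ff(\bv)+\bg(\bv)<\bv$.\hfill$\blacksquare$

\end{document}
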